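# A short proof of the augmented Lagrangian projection theorem for linear programming

Claude

*Autonomous unpublished manuscript*

A theorem of Evtushenko, Golikov and Mollaverdy states that, for a solvable linear programme satisfying a rank condition, one unconstrained maximization gives the projection of a point onto the solution set, provided that a parameter is not below an explicit threshold. We prove this theorem, with the same assumptions and threshold, by completing a square and testing $n$ feasible directions. The proof uses no Kuhn–Tucker theorem, duality theorem or vertex representation. We also give self-contained proofs of the two companion theorems, on the dual solution and on finite termination, which require only solvability and a positive parameter.

*Keywords:* Linear programming problem; Augmented Lagrangian; Projection; Exact regularization

## 1. Introduction

Mangasarian and Meyer [1] showed that a sufficiently small quadratic regularization of a solvable linear programming (LP) problem selects one of its exact solutions. In refs. [2, 3], the solution of least norm was obtained by unconstrained optimization of a piecewise quadratic function. Evtushenko, Golikov and Mollaverdy [4] treated the projection of an arbitrary point onto the solution set and, under a rank condition, gave a formula for the threshold value of the parameter (see also ref. [5]). Their proof combines two Kuhn–Tucker systems with quadratic programming duality. Later analyses of exact regularization use Lagrange multipliers [6] or the vertices of a bounded feasible set [7].

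In this paper, we prove the main theorem of ref. [4] directly from the definitions (Theorem 2.1). Completing a square gives an upper bound for the maximized function, and we write down a point at which the bound is attained. The signs needed to verify this come from moving the projection a little along each column of one matrix.

For a solvable problem and a positive parameter, without the rank condition, we then derive from a single inequality both the formula for a dual solution (Theorem 2.2) and the finite termination of the augmented Lagrangian method (Theorem 3.1). All three results are known, and they are numbered as in ref. [4]. Section 4 compares the proof of Theorem 2.1 with earlier arguments.

## 2. Projection onto the solution set by a single maximization

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The primal and dual LP problems are

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0_n\},\tag{P}$$

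$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m: A^\top u\le c\}.\tag{D}$$

We suppose throughout that the solution set $X_*$ of (P) is nonempty. The norm is Euclidean and $a^i$ is the $i$th component of a vector $a$. The componentwise positive part of $a$ is $a_+$, and $a_-=(-a)_+$. Thus $a=a_+-a_-$ and $a_+^\top a_-=0$.

Fix $\hat x\in\mathbb R^n$, and let $\hat x_*$ be the unique point of the closed convex set $X_*$ nearest to $\hat x$. For a real parameter $\beta$, consider the problem

$$\max_{p\in\mathbb R^m}S(p),\qquad S(p)=S(p,\beta,\hat x)=b^\top p-\frac12\|y(p)_+\|^2,\qquad y(p)=\hat x+A^\top p-\beta c.\tag{1}$$

The following three steps form the whole proof of the main theorem.

*Step 1: completing the square.* Let $x\in X$. Substituting $b^\top p=x^\top(y(p)-\hat x+\beta c)$ into (1), we get

$$S(p)=C(x)-\frac12\|y(p)_+-x\|^2-x^\top y(p)_-,\tag{2}$$

where $C(x)=\frac12\|x\|^2-x^\top(\hat x-\beta c)$ does not depend on $p$. Both subtracted terms are nonnegative, and the second vanishes whenever the first does. Hence $S(p)\le C(x)$, with equality exactly when $y(p)_+=x$.

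Take $x=\hat x_*$. If the equation $y(p)_+=\hat x_*$ has a solution, then its solutions are precisely the maximizers in (1). It therefore suffices to find one solution.

*Step 2: a candidate.* Order the variables so that the positive components of $\hat x_*$ are the first $l$. Let $A_l$ consist of the first $l$ columns of $A$, and assume that $A_l$ has rank $m$. Put

$$R=\begin{bmatrix}A_l^\top(A_lA_l^\top)^{-1}\\ 0\end{bmatrix}\in\mathbb R^{n\times m},\qquad H=I_n-RA,$$

$$z=H^\top c,\qquad q=H^\top(\hat x-\hat x_*),\qquad \bar p=R^\top(\hat x_*-\hat x+\beta c).$$

Since $A^\top R^\top=I_n-H^\top$, we have

$$y(\bar p)=\hat x_*+q-\beta z.\tag{3}$$

*Step 3: the signs.* Let $h_i$ be the $i$th column of $H$. From $AR=I_m$ we obtain $Ah_i=0_m$. The last $n-l$ components of $h_i$ are those of the $i$th unit vector. Therefore $\hat x_*+th_i\in X$ for all small $t>0$, and for small $t$ of either sign if $i\le l$. Along this line,

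$$c^\top(\hat x_*+th_i)=f_*+tz^i,\qquad \|\hat x_*+th_i-\hat x\|^2=\|\hat x_*-\hat x\|^2-2tq^i+t^2\|h_i\|^2.$$

The cost cannot fall below $f_*$, so $z^i\ge0$. If $z^i=0$, the point stays in $X_*$ and cannot come closer to $\hat x$, so $q^i\le0$. If $i\le l$, both signs of $t$ are allowed, so $z^i=q^i=0$.

Define

$$\beta_*=\max_{i:\ z^i>0}\frac{q^i}{z^i},\tag{4}$$

with $\beta_*=-\infty$ if $z=0_n$. For $\beta\ge\beta_*$, the vector $q-\beta z$ is nonpositive and its first $l$ components vanish. Then (3) gives $y(\bar p)_+=\hat x_*$, as required in Step 1. This proves the following theorem.

**Theorem 2.1.** *Let $X_*$ be nonempty, and let the columns of $A$ corresponding to the positive components of $\hat x_*$ have rank $m$. For every real $\beta\ge\beta_*$, the maximum in* (1) *is attained, and every maximizer $p(\beta)$ satisfies*

$$\hat x_*=(\hat x+A^\top p(\beta)-\beta c)_+.\tag{5}$$

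The set $X$ may be unbounded, $\hat x_*$ need not be a vertex, and $\beta$ may be zero or negative when $\beta_*$ permits it.

Let us check that (4) is the threshold of ref. [4]. Mark the first $l$ and the last $d=n-l$ components or columns by the indices $l$ and $d$. Our definitions give

$$z^d=c^d-A_d^\top(A_lA_l^\top)^{-1}A_lc^l,\qquad q^d=\hat x^d+A_d^\top(A_lA_l^\top)^{-1}A_l(\hat x_*^l-\hat x^l).$$

These are the vectors in formula (11) of that paper. Its formula (14) is our (4), with $z^d$ written as the optimal dual slack $v_*^d$ and with an arbitrary real number in place of $-\infty$.

The identification of $z$ with the slack also follows from Step 3. We have

$$c^\top x-b^\top u=x^\top(c-A^\top u)\ge0\qquad(x\in X,\ u\in U).\tag{6}$$

The point $u_*=R^\top c$ has slack $c-A^\top u_*=z\ge0_n$, and $\hat x_*^\top z=0$. So $u_*$ solves (D) with value $f_*$. By (6), the slack of any solution $u$ of (D) vanishes in its first $l$ components. Hence $R^\top(c-A^\top u)=0_m$, that is, $u=u_*$.

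The threshold cannot be lowered. Suppose that $y(p)_+=\hat x_*$ for some $p$ and $\beta$. The first $l$ components of $y(p)-\hat x_*$ vanish, so

$$0_m=R^\top(y(p)-\hat x_*)=p-\bar p.$$

Now (3) forces $q\le\beta z$, and thus $\beta\ge\beta_*$. This also shows that the maximizer in Theorem 2.1 is unique.

The formulas for $\bar p$, $q$, $z$ and $\beta_*$ are due to the authors of ref. [4], who derive them from optimality conditions. Identity (2) writes out the usual gap between (1) and the quadratically regularized primal problem. Step 3 adapts the classical optimality test at a nondegenerate vertex (see, e.g., Proposition 5.1 of ref. [8]), using directions of the kind found in Rosen's gradient projection method [9]. The simplification comes from applying this test to the cost and the distance together, and then finishing with (2).

From now on we drop the rank condition. The maximum in (1) is still attained. This is a special case of the Frank–Wolfe theorem [10], and we verify it by a standard Tikhonov regularization.

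By (2), $S$ is bounded above, so for $\varepsilon>0$ the function $S(p)-\frac\varepsilon2\|p\|^2$ has a maximizer $p_\varepsilon$. Comparison with $p=0_m$ shows that $\varepsilon\|p_\varepsilon\|^2$ is bounded. Hence $\varepsilon p_\varepsilon\to0_m$ as $\varepsilon\to0$. Choose a sequence $\varepsilon\to0$ along which $y(p_\varepsilon)_+=Dy(p_\varepsilon)$ for one fixed diagonal matrix $D$ of zeros and ones. The gradient vanishes at $p_\varepsilon$, so

$$g-Mp_\varepsilon=\varepsilon p_\varepsilon,\qquad\text{where } M=ADA^\top,\quad g=b-AD(\hat x-\beta c).$$

Thus $Mp_\varepsilon\to g$. It follows that $g$ lies in the range of $M$, and then so does each $p_\varepsilon$. The symmetric matrix $M$ is invertible on its range, so the sequence $p_\varepsilon$ converges. Its limit maximizes $S$, because $S(p_\varepsilon)\ge S(p)-\frac\varepsilon2\|p\|^2$ for every $p$.

Now let $\beta>0$, let $p$ be any maximizer in (1), and put $x=y(p)_+$ and $v=y(p)_-$. The gradient of $S$ at $p$ is $b-Ax$, so $x\in X$. Moreover,

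$$\hat x-x=\beta c-A^\top p-v.\tag{7}$$

Let $x_*\in X_*$, and let $w\in X$ have the same support (set of indices of positive components) as $x$. Then $v^\top w=0$ and $A(w-x_*)=0_m$. Taking the inner product of (7) with $w-x_*$, we obtain

$$(\hat x-x)^\top(w-x_*)=\beta(c^\top w-f_*)+v^\top x_*\ \ge\ \beta(c^\top w-f_*)\ \ge\ 0.\tag{8}$$

Both remaining theorems follow from this inequality.

**Theorem 2.2.** *Let $\beta>0$ and $\hat x=x_*\in X_*$. For every maximizer $p(\beta)$ in* (1)*, we have $y(p(\beta))_+=x_*$, and $u_*=p(\beta)/\beta$ solves* (D).

*Proof.* With $w=x$, inequality (8) gives $-\|x-x_*\|^2\ge0$, so $x=x_*$. By (7), the slack $c-A^\top u_*$ equals $v/\beta$. It is nonnegative and orthogonal to $x_*$, so $u_*$ is optimal by (6). $\square$

## 3. Finite termination of the iterative process

The augmented Lagrangian method for (D) starts from $x_0\in\mathbb R^n$ and computes

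$$p_{k+1}\in\arg\max_{p\in\mathbb R^m}S(p,\beta,x_k),\qquad x_{k+1}=(x_k+A^\top p_{k+1}-\beta c)_+.\tag{9}$$

By Section 2, every step is well defined and $x_{k+1}\in X$.

**Theorem 3.1.** *Let $X_*$ be nonempty and $\beta>0$. For any $x_0$ and any choice of maximizers in* (9)*, there is a finite $\omega$ such that $x_\omega\in X_*$ and $x_k=x_\omega$ for all $k\ge\omega$. The vector $p_{\omega+1}/\beta$ solves* (D).

*Proof.* Fix $x_*\in X_*$. Inequality (8) with $\hat x=x_k$ and $w=x=x_{k+1}$ gives

$$\|x_k-x_*\|^2\ge\|x_k-x_{k+1}\|^2+\|x_{k+1}-x_*\|^2.\tag{10}$$

For each support $J$ that occurs among the points of $X\setminus X_*$, choose one point $w_J\in X\setminus X_*$ with this support. There are finitely many supports, so some $\mu>0$, independent of $\beta$, satisfies

$$c^\top w_J-f_*\ge\mu\|w_J-x_*\|\qquad\text{for all these }J.$$

Suppose that $x_{k+1}\notin X_*$, and let $J$ be its support. Inequality (8) with $w=w_J$ and the Cauchy–Schwarz inequality give $\|x_k-x_{k+1}\|\ge\beta\mu$. By (10), each such step reduces the squared distance to $x_*$ by at least $\beta^2\mu^2$. Hence $x_\omega\in X_*$ for some $\omega$ with

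$$1\le\omega\le1+\frac{\|x_0-x_*\|^2}{\beta^2\mu^2}.\tag{11}$$

Theorem 2.2, applied with $\hat x=x_\omega$, gives the remaining assertions. $\square$

Finite termination for LP problems goes back to Polyak and Tretyakov [11] and Bertsekas [12]. Combining (10) with a lower bound on the length of nonterminal steps is a known argument for the proximal point method [13, 14]. Here the lower bound is read off from (8).

The same proof shows what remains of Theorem 2.1 without the rank condition. Take $x_0=\hat x$, $x_*=\hat x_*$ and $\beta>\|\hat x-\hat x_*\|/\mu$. By (11), $x_1\in X_*$. By (10), $\|\hat x-x_1\|\le\|\hat x-\hat x_*\|$, so $x_1=\hat x_*$. Thus (5) holds for every solvable problem (P) and all sufficiently large $\beta$, in agreement with refs. [1, 3]. We do not claim that this bound on $\beta$ is sharp.

## 4. Comparison with earlier proofs

Table 1 lists the facts needed for Theorem 2.1 and the way each is obtained.

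Table 1. Ingredients of the two proofs of Theorem 2.1.

| Fact | Proof in ref. [4] | Present proof |
|---|---|---|
| $z\ge0_n$, and $z^i=0$ for $i\le l$ | Kuhn–Tucker conditions for (P) | Cost along $h_i$ |
| $q^i\le0$ if $z^i=0$, and $q^i=0$ for $i\le l$ | Kuhn–Tucker conditions for the projection problem | Distance along the same $h_i$ |
| Every maximizer gives $\hat x_*$ | Lagrangian dual of the projection problem, followed by fixing the dual variable $\beta$ | Identity (2) |

Each entry of the middle column rests on a general multiplier or duality theorem. Each entry of the last column is a one-line computation.

The exact regularization arguments of refs. [1, 6] also start from multipliers for the problem of selecting a point of $X_*$, and they express the threshold through such a multiplier. To obtain Theorem 2.1 from them, one must still compute the multiplier and pass to the dual problem (1).

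González-Sanz and Nutz [7, Theorem 2.5] avoid multipliers. They use the variational inequality for a projection and the representation of a polytope by its vertices. Their result concerns the regularized primal problem with a bounded feasible set and a positive parameter, and their threshold is a maximum over all nonoptimal vertices. To reach Theorem 2.1 by this route, one must also treat unbounded $X$ and $\beta\le0$, identify that maximum with (4), and prove the duality with (1). Steps 1–3 need none of these additions.

We have not examined the full texts of refs. [2, 3, 5], so the comparison does not extend to the details of their proofs.
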